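# Distributed RISE-based Target Tracking Beyond the Spectral Limit: Gain Thresholds for Local Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existing analysis of the 1-hop Robust Integral of the Sign of the Error (RISE) controller, the damping gain must dominate the reciprocal of the smallest eigenvalue of the graph interaction matrix. This eigenvalue is shown not to be the true limit. For undirected networks of second-order agents with bounded negative damping, the critical damping gain is defined as the threshold for local exponential target tracking with a sufficiently large signum gain. With a common signum gain, the critical gain is strictly below its spectral value on every connected graph that has an unpinned agent. On a tree with one pinned agent, the eigenvalue can be replaced by that of the Kron reduction onto the leaves. This replacement is exact in the worst case over signum gains that do not increase away from the target. For a unit-weight path of $N$ agents pinned at one end, the critical gain of the original controller is exactly proportional to $N$ rather than of order $N^2$, and one added link can destabilize the network. If the signum gains grow geometrically with hop distance, a damping gain independent of $N$ suffices on every connected graph with edge weights of at least one.

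## I. Introduction

Networks that follow a moving target often contain only a few agents that can sense it. As the remaining agents become more numerous, the smallest eigenvalue $\underline\lambda_H$ of the graph interaction matrix $H$ decreases, and symmetric linear controllers degrade with it. The stability margin of a symmetric platoon of $N$ vehicles is of order $N^{-2}$ [2]. Third-order leader-follower consensus with fixed gains loses stability on large undirected graphs of bounded degree [3]. An established remedy is to make the coupling asymmetric [2], [4].

RISE controllers reject smooth disturbances with a continuous input by integrating a signum term [5]. For a single system, exponential convergence has been obtained through a $P$-function under both state feedback [6] and output feedback [7]. A multi-agent design with 2-hop communication was given in [8]. Nino, Patil, Edwards, and Dixon [1] reduced the communication to one hop by placing $H$ in the Lyapunov function and in the $P$-function. Whenever some agent is unpinned, their convergence estimate requires the damping gain $k_3$ to satisfy $k_3\underline\lambda_H>1$. On a path, this is a gain of order $N^2$.

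The question addressed in this paper is whether $\underline\lambda_H$ limits the controller in [1] or only its analysis. Near zero error the signum term dominates, and every agent applies it with the same amplitude. The slowest eigenvector of $H$ is then generally not a motion that the network can sustain. This restriction is captured by adding to the Lyapunov function a cross term with a nonsymmetric, diagonally dominant matrix. Matching lower bounds follow from solutions in which some agents oscillate while the others slide.

Diagonally dominant multipliers are a known tool for repeated nonlinearities [9], [10]. The cross term used on a path is a discrete relative of the classical multiplier for wave equations [11]. The scalar instability mechanism is the familiar one for relay systems of relative degree two [12]. To the best of the author's knowledge, the network thresholds obtained from these ideas are new.

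The results concern local exponential tracking with a sufficiently large signum gain. Let $c$ be the sum of the filter gain and a bound on the negative damping of the agents. The contributions are as follows.

1. On weighted trees with one pinned agent, the critical gain and the best rate are determined in the worst case over signum gains that do not increase away from the target. For the controller in [1] on a unit-weight path pinned at one end, the critical gain is exactly $cN$.
2. On every connected graph, the critical gain is at most $c/\underline\lambda_H$. Equality holds exactly when the signum gains form an eigenvector of $H$.
3. On every connected graph with one pinned agent and edge weights of at least one, the infimum of the critical gain over all choices of signum gains is $c$, which is the single-agent value.

The convergence results are semi-global when the drift is affine in the velocity and the damping bound holds globally.

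## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, other $p$-norms carry a subscript, and matrix norms are induced. The vector of ones is $\mathbf 1$. The extreme eigenvalues of a symmetric matrix $A$ are $\underline\lambda_A$ and $\overline\lambda_A$. For a square matrix $J$, let $m_\infty(J)\triangleq\max_a\big(J_{aa}+\sum_{b\ne a}|J_{ab}|\big)$.

Given a positive vector $\beta\in\mathbb R^N$ and $X\in\mathbb R^{N\times N}$, define

$$\|X\|_\beta\triangleq\max_i\sum_j|X_{ij}|\frac{\beta_j}{\beta_i},\qquad \operatorname{mar}(X)\triangleq\min_i\Big(X_{ii}-\sum_{j\ne i}|X_{ij}|\frac{\beta_j}{\beta_i}\Big).$$

The norm $\|\cdot\|_\beta$ is submultiplicative, and $\operatorname{mar}(X+X')\ge\operatorname{mar}(X)-\|X'\|_\beta$.

### B. Nonsmooth Analysis

Solutions are understood in the sense of Filippov [13]. The regularized signum $K[\operatorname{sgn}]$ acts componentwise and equals $[-1,1]$ at zero. An absolutely continuous scalar function has zero derivative almost everywhere (a.e.) on its zero set. Hence, if $s$ is absolutely continuous and $\sigma(t)\in K[\operatorname{sgn}](s(t))$, then

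$$\tfrac{d}{dt}\|s\|_1\overset{\text{a.e.}}{=}\sigma^\top\dot s.\tag{1}$$

This identity remains valid when components of $s$ vanish on intervals.

### C. Algebraic Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected graph $G$ with weights $a_{ij}$ and Laplacian $L$. Agent $i$ is pinned if it senses the target, in which case $b_i=1$, and otherwise $b_i=0$. At least one agent is pinned. Let

$$H\triangleq L+\operatorname{diag}(b_i),\qquad \mathcal H\triangleq H\otimes I_n,\qquad\Gamma\triangleq H^{-1}.$$

The matrix $H$ is positive definite. By the Perron–Frobenius theorem, $\underline\lambda_H$ is simple and is the only eigenvalue with a positive eigenvector. By the maximum principle, $0<\Gamma_{ij}\le\Gamma_{jj}$. The entry $\Gamma_{jj}$ is the effective resistance between agent $j$ and the target. The inverse of a principal submatrix of $\Gamma$ is the Kron reduction of $H$ onto the corresponding agents [14].

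## III. Problem Formulation

### A. System Dynamics

The target has position $q_0(t)\in\mathbb R^n$, and agent $i$ obeys

$$\ddot q_i=f_i(q_i,\dot q_i,t)+g_i(q_i,\dot q_i,t)u_i+d_i(t),\tag{2}$$

where $g_i$ is known and has full row rank, while $f_i$ and $d_i$ are unknown. The control gains $k_1,k_2>0$ and a constant $\ell\ge0$ are fixed throughout, and $c\triangleq k_1+\ell$.

**Assumption 1.** The signals $q_0\in C^4$ and $d_i\in C^2$ are bounded together with their derivatives up to these orders. Each $f_i$ is of class $C^2$, and its first and second partial derivatives are bounded on bounded sets of $(q_i,\dot q_i)$, uniformly in $t$.

**Assumption 2.** For some $\varrho\in(0,\infty]$, the Jacobian $J_i\triangleq\partial f_i/\partial\dot q_i$ satisfies

$$m_\infty(J_i)\le\ell+(k_1+k_2)b_i\tag{3}$$

whenever $(q_i,\dot q_i)$ is within distance $\varrho$ of $(q_0(t),\dot q_0(t))$.

The last term in (3) accounts for the additional velocity feedback that the controller gives to pinned agents. Thus, $\ell$ bounds the net negative damping of each agent. Under Assumption 1, (3) always holds near the target for some $\ell$.

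A plant $(q_0,f_i,g_i,d_i)$ satisfying both assumptions is called *admissible*. It is called *velocity-affine* if, in addition, $\varrho=\infty$ and every $J_i$ is independent of $\dot q_i$.

### B. Control Objective

Let $e_i\triangleq q_0-q_i$, and let $\eta_i\triangleq b_ie_i+\sum_ja_{ij}(q_j-q_i)$ be the measurable neighborhood error. In stacked form, $\eta=\mathcal He$. Define

$$r\triangleq\dot e+k_1e,\qquad s\triangleq\mathcal Hr,\qquad z\triangleq(e,r,\dot r).$$

The state $z$ is an invertible linear transformation of the state in [1].

A plant is *tracked with rate* $\lambda>0$ if there are $\varepsilon,\Omega>0$ such that every maximal solution with $\|z(t_0)\|\le\varepsilon$ exists for all $t\ge t_0$ and satisfies

$$\|z(t)\|\le\Omega\,\|z(t_0)\|^{1/2}\,\mathrm e^{-\lambda(t-t_0)}.\tag{4}$$

The estimate in [1] has the same square-root dependence near the origin. The objective is to determine how much damping is needed for (4).

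## IV. Control Design

Let $k_P\triangleq(k_1+k_2)k_3+1$ and $k_I\triangleq k_1+(1+k_1k_2)k_3$. The controller is

$$u_i=g_i^+\big(k_3\dot\eta_i+k_P\eta_i+(k_1+k_2)b_i\dot e_i+(1+k_1k_2)b_ie_i+\hat\nu_i\big),\tag{5}$$

$$\dot{\hat\nu}_i=k_I\eta_i+k_4\beta_i\operatorname{sgn}(\dot\eta_i+k_1\eta_i),\tag{6}$$

where $g_i^+$ is the right pseudoinverse and $k_3,k_4>0$. The *profile* $\beta\in\mathbb R^N$ is normalized by $\min_i\beta_i=1$. The choice $\beta=\mathbf 1$ gives exactly the controller in [1].

To obtain the error system, define

$$F_i(q,p,t)\triangleq\frac{\partial f_i}{\partial q}p+\frac{\partial f_i}{\partial p}\ddot q_0(t)+\frac{\partial f_i}{\partial t},$$

with the derivatives evaluated at $(q,p,t)$. Let $h_i\triangleq\dddot q_0-\dot d_i-F_i(q_0,\dot q_0,t)$ and $\tilde F_i\triangleq F_i(q_0,\dot q_0,t)-F_i(q_i,\dot q_i,t)$. Substituting (5) into (2) and differentiating yields, a.e.,

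$$\dddot e_i=h_i+\tilde F_i+\big(J_i-(k_1+k_2)b_iI_n\big)\ddot e_i-(1+k_1k_2)b_i\dot e_i-k_3\ddot\eta_i-k_P\dot\eta_i-k_I\eta_i-k_4w_i,\tag{7}$$

where $w_i\in\beta_iK[\operatorname{sgn}](s_i)$. Since $\mathcal H$ is invertible, the Filippov regularization permits every such choice of $w$.

Using $\ddot r=\dddot e+k_1\ddot e$ and $\ddot e=\dot r-k_1\dot e$ gives

$$\ddot r=h-k_4w-k_3\dot s+C\dot r+\delta,\tag{8}$$

where $C$ is block diagonal with blocks $C_i\triangleq J_i+(k_1-(k_1+k_2)b_i)I_n$, and

$$\delta_i\triangleq\tilde F_i-k_1C_i\dot e_i-(1+k_1k_2)b_i\dot e_i+(k_1k_3-k_P)\dot\eta_i-k_I\eta_i.$$

Condition (3) is equivalent to $m_\infty(C_i)\le c$.

**Lemma 1.** There are $\chi_1,\chi_2\ge0$ with $\|h\|_\infty\le\chi_1$ and $\|\dot h\|_\infty\le\chi_2$ for all $t$. For each $R>0$, there is a constant $\rho$, independent of $k_4$, such that $\|e\|,\|r\|\le R$ implies

$$\|\delta\|\le\rho(\|e\|+\|r\|),\qquad\|C\|\le\rho,\qquad\|\dot C\|\le\rho(1+\iota\|\dot r\|).\tag{9}$$

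Here $\iota=0$ for velocity-affine plants and $\iota=1$ otherwise.

*Proof.* The bounds on $h$ and $\dot h$ follow from Assumption 1. If $\|e\|,\|r\|\le R$, then $(q_i,\dot q_i)$ lies in a fixed ball on which $J_i$ is bounded and $F_i$ is Lipschitz, uniformly in $t$. This gives the first two bounds in (9). The third follows from the chain rule, since $\dot r$ enters $\dot J_i$ only through $\ddot q_i=\ddot q_0-\dot r_i+k_1\dot e_i$. ∎

A gain $k_3$ is called *sufficient* if every admissible plant is tracked with some rate for all sufficiently large $k_4$. The *critical gain* $k_3^*$ is the infimum of all $k>0$ such that every $k_3>k$ is sufficient.

## V. Stability Analysis

The critical gain is bounded from above and below using two algebraic objects.

**Definition 1.** A matrix $X\in\mathbb R^{N\times N}$ is a *multiplier with margin* $\gamma>0$ if $\operatorname{mar}(X)\ge\gamma$ and

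$$x^\top HXx\le\|Hx\|^2\quad\text{for all }x\in\mathbb R^N.\tag{10}$$

A vector $y\in\mathbb R^N$ is a *mode with level* $\mu>0$ if there is a nonempty set $S\subseteq\mathcal V$ such that

$$y_i=\beta_i,\ \ (Hy)_i=\mu y_i\quad(i\in S),\qquad\quad|y_i|<\beta_i,\ \ (Hy)_i=0\quad(i\notin S).$$

**Proposition 1.** Let $X$ be a multiplier with margin $\gamma$, and let $0<\lambda<\min\{k_1,(k_3\gamma-c)/3\}$. An admissible plant is tracked with rate $\lambda$ if

$$k_4>\frac{(k_3\|X\|_\beta+\overline C+3\lambda)\chi_1+\chi_2}{k_3\gamma-c-3\lambda},\tag{11}$$

where $\overline C$ bounds $\|C\|_\infty$ near $z=0$. For a velocity-affine plant, the radius $\varepsilon$ in (4) can be made arbitrarily large by increasing only $k_4$.

*Proof.* Because the inequalities are strict, they also hold for some $\lambda_1>\lambda$ in place of $\lambda$. Let $\Pi\triangleq\sum_i\beta_i\|s_i\|_1=s^\top w$, $\mathcal X\triangleq X\otimes I_n$, and $M\triangleq k_3\mathcal X-C-\lambda_1I$. For $\omega\ge1$, consider

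$$V\triangleq\tfrac12\dot r^\top\mathcal H\dot r+P+s^\top M\dot r+\tfrac\omega2\|e\|^2,\qquad P\triangleq k_4\Pi-s^\top h.\tag{12}$$

Here $P$ is the $P$-function of [1], weighted by $\beta$ and without its convolution terms.

By (1) and (8), a.e.,

$$\tfrac d{dt}\big(\tfrac12\dot r^\top\mathcal H\dot r+P\big)=-k_3\|\dot s\|^2+\dot s^\top C\dot r+\dot s^\top\delta-s^\top\dot h,$$

$$\tfrac d{dt}\big(s^\top M\dot r\big)=k_3\dot s^\top\mathcal X\dot r-\dot s^\top C\dot r-\lambda_1\dot r^\top\mathcal H\dot r+s^\top M\ddot r-s^\top\dot C\dot r.$$

Using (8) again, along with $\dot e=r-k_1e$ and $P=s^\top(k_4w-h)$, yields

$$\begin{aligned}\dot V+2\lambda_1V={}&-k_3\big(\|\dot s\|^2-\dot s^\top\mathcal X\dot r\big)-(k_1-\lambda_1)\omega\|e\|^2\\&-s^\top(M-2\lambda_1I)(k_4w-h)-s^\top\dot h+\Delta,\end{aligned}\tag{13}$$

where

$$\Delta\triangleq\dot s^\top\delta+\omega e^\top r+s^\top M\delta+s^\top\big(M(C-k_3\mathcal H+2\lambda_1I)-\dot C\big)\dot r.$$

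The first line on the right of (13) is nonpositive by (10). Each component satisfies $s_{ia}w_{ia}=\beta_i|s_{ia}|$ and $|w_{ia}|\le\beta_i$. Consequently, wherever (3) holds,

$$s^\top\mathcal Xw\ge\gamma\Pi,\qquad s^\top Cw\le c\Pi.\tag{14}$$

Since $\beta_i\ge1$, the terms of (13) that contain $h$ or $\dot h$ total at most $\big((k_3\|X\|_\beta+\overline C+3\lambda_1)\chi_1+\chi_2\big)\Pi$. Therefore, (11) and (14) give

$$\dot V\le-2\lambda_1V+\Delta.$$

It remains to bound $\Delta$ and the cross term. Let $Y\triangleq\|\dot r\|^2+k_4\|r\|+\omega\|e\|^2$. Because $\|X\|_\beta\ge\gamma$, (11) implies $\chi_1\le\vartheta k_4$ for some $\vartheta<1$. Hence,

$$2\underline vY\le V-s^\top M\dot r\le(\overline v-\underline v)Y$$

for constants $0<\underline v<\overline v$ that depend only on $\mathcal H$, $\beta$, and $\vartheta$.

Put $\epsilon\triangleq(\|r\|/k_4)^{1/2}$. Then $\|r\|\le\epsilon\sqrt Y$, $\|\dot r\|\le\sqrt Y$, and $\|e\|\le\sqrt{Y/\omega}$. If $\|e\|,\|r\|\le R$ and $\epsilon\le1$, Lemma 1 gives

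$$|s^\top M\dot r|\le\rho_1\epsilon Y,\qquad|\Delta|\le\rho_1\big(\omega^{-1/2}+\omega^{1/2}\epsilon+\iota\|r\|\big)Y,\tag{15}$$

where $\rho_1$ is independent of $k_4$ and $\omega$. Select $\omega$ so that $\rho_1\omega^{-1/2}\le(\lambda_1-\lambda)\underline v$. Whenever $\epsilon$ and $\iota\|r\|$ are sufficiently small, it follows that

$$\underline vY\le V\le\overline vY,\qquad\dot V\le-2\lambda V\quad\text{a.e.}\tag{16}$$

For the local claim, take $R$ small enough that (3) and the bound $\overline C$ apply. Then (16) holds on $\{Y\le Y_0\}$ for some $Y_0>0$. A solution with $Y(t_0)<Y_0\underline v/\overline v$ cannot leave this set. It is therefore bounded, exists for all $t\ge t_0$, and satisfies

$$Y(t)\le(\overline v/\underline v)\,Y(t_0)\,\mathrm e^{-2\lambda(t-t_0)}.$$

On bounded sets, $\|z\|^2=O(Y)$ and $Y=O(\|z\|)$, which proves (4).

For a velocity-affine plant, let $\varepsilon>0$ be given and take $\vartheta=1/2$. Set $R_1\triangleq2\varepsilon\overline v/\underline v$, choose $R>\max\{R_1,R_1/k_1\}$, and then choose $\omega$ as above. Since $\iota=0$, (16) holds throughout $\{\|e\|,\|r\|\le R\}$ for all sufficiently large $k_4\ge(1+\omega)\varepsilon$.

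While a solution with $\|z(t_0)\|\le\varepsilon$ remains in this set, $k_4\|r\|\le(\overline v/\underline v)Y(t_0)\le k_4R_1$. The equation $\dot e=r-k_1e$ then gives $\|e\|\le\max\{\varepsilon,R_1/k_1\}$. Thus, the boundary of the set is never reached, and (4) follows as before. ∎

**Proposition 2.** Let $y$ be a mode with level $\mu$ and set $S$. Consider the admissible plant with $q_0=0$, $d_i=0$, $g_i=I_n$, and

$$f_i=\begin{cases}\ell\dot q_i+b_i\big((k_1+k_2)\dot q_i+(1+k_1k_2)q_i\big),&i\in S,\\ \ell\dot q_i,&i\notin S.\end{cases}$$

For every $k_4>0$, the equilibrium $z=0$ is unstable if $k_3\mu<c$. Moreover, any rate with which this plant is tracked satisfies $\lambda\le\min\{k_1,(k_3\mu-c)/3\}$.

When $\ell=0$ and $S$ contains no pinned agent, this plant consists of undisturbed double integrators.

*Proof.* The $n$ coordinates decouple, so it suffices to take $n=1$. Let $\xi$ be a Filippov solution of

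$$\dddot\xi=(\ell-k_3\mu)\ddot\xi-\mu k_P\dot\xi-\mu k_I\xi-k_4\sigma,\qquad\sigma\in K[\operatorname{sgn}](\phi),\tag{17}$$

where $\phi\triangleq\dot\xi+k_1\xi$. Let $\zeta\triangleq(\xi,\phi,\dot\phi)$, and set $e=y\xi$.

For $i\in S$, $s_i=\mu\beta_i\phi$, and (7) is $\beta_i$ times (17) with $w_i=\beta_i\sigma$. For $i\notin S$, $\eta_i\equiv s_i\equiv0$, and (7) requires $w_i=y_i(\sigma+O(\|\zeta\|))$. Since $|y_i|<\beta_i$, this value belongs to $\beta_iK[\operatorname{sgn}](0)$ while $\zeta$ lies in a sufficiently small ball $\mathbb B$ about the origin. Hence, $e=y\xi$ solves the closed-loop system as long as $\zeta\in\mathbb B$.

With $a\triangleq k_3\mu-c$, (17) takes the form $\ddot\phi=-a\dot\phi+a_1\phi+a_0\xi-k_4\sigma$ for constants $a_0$ and $a_1$. Define

$$U\triangleq\tfrac12\dot\phi^2+k_4|\phi|+\tfrac{2a}3\phi\dot\phi-a_0\xi\phi=\tfrac12\dot\phi^2+\big(k_4+O(\|\zeta\|)\big)|\phi|.$$

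After shrinking $\mathbb B$, differentiation using (1) gives, for some constant $\rho_2$,

$$\dot U=-\tfrac a3\dot\phi^2-\tfrac{2a}3k_4|\phi|+O(\|\zeta\|\,|\phi|)\ge-\big(\tfrac{2a}3+\rho_2\|\zeta\|\big)U.\tag{18}$$

If $a<0$, then $U$ grows exponentially within a fixed smaller ball. Every solution starting there with $U>0$ must leave that ball, which proves instability.

Suppose now that (4) holds, and take a small initial state with $U>0$. Then $\zeta$ remains in $\mathbb B$ and $\|\zeta\|$ is integrable, so (18) yields $U(t)\ge U_0\mathrm e^{-2at/3}$ for some $U_0>0$. The function $\phi$ has arbitrarily large zeros, since otherwise $\ddot\phi$ would tend to $k_4$ or $-k_4$, contradicting $\dot\phi\to0$. At these zeros, $U=\frac12\dot\phi^2=O(\mathrm e^{-2\lambda t})$. Hence, $\lambda\le a/3$.

Finally, $\xi=\xi_0\mathrm e^{-k_1t}$ solves (17) for small $\xi_0$, with $\phi\equiv0$ and $\sigma=a_0\xi/k_4$. Hence, $\lambda\le k_1$. ∎

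Propositions 1 and 2 show that any multiplier and any mode satisfy

$$c/\mu\le k_3^*\le c/\gamma.\tag{19}$$

To state the first main result, suppose that $G$ is a tree with one pinned agent, and root the tree at the target. A *leaf* is an agent without children. Let $\Lambda$ be the largest eigenvalue of the principal submatrix $\Gamma_{\mathcal L}$ of $\Gamma$ indexed by the leaves. A profile is *nonincreasing* if no agent has a larger $\beta_i$ than its parent agent.

**Theorem 1.** Let $G$ be a weighted tree with exactly one pinned agent, and let $\lambda^*\triangleq\min\{k_1,(k_3/\Lambda-c)/3\}$.

(a) If the profile is nonincreasing and $k_3>c\Lambda$, then every admissible plant is tracked with any given rate $\lambda\in(0,\lambda^*)$ once $k_4$ is sufficiently large.

(b) There is a nonincreasing profile for which $k_3^*=c\Lambda$. For this profile, there is an admissible plant that, for every $k_4$, is unstable if $k_3<c\Lambda$ and is not tracked with any rate above $\lambda^*$.

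(c) If the rows of $\Gamma_{\mathcal L}$ have equal sums, then (b) holds with $\beta=\mathbf 1$. This includes every tree in which the number of children and the weight of the parent edge depend only on depth.

*Proof.* Let $p(i)$ be the parent of $i$, with $p(i)=0$ for the pinned agent. Let $a_i$ be the weight of the parent edge, with $a_i=1$ for the pinned agent. For $x\in\mathbb R^N$, set $x_0\triangleq0$ and

$$v_i\triangleq a_i(x_i-x_{p(i)}),\qquad o_i\triangleq\sum_{j:\,p(j)=i}v_j.$$

Then $(Hx)_i=v_i-o_i$ and $x^\top Hx=\sum_iv_i^2/a_i$.

Let $\nu$ be a positive eigenvector of $\Gamma_{\mathcal L}$ for $\Lambda$, extended by zero to $\mathcal V$. Define $y\triangleq\Gamma\nu$, $y_0\triangleq0$, and $\pi_i\triangleq a_i(y_i-y_{p(i)})$. Because $Hy=\nu$, $\pi_i=\nu_i$ at a leaf and $\pi_i=\sum_{p(j)=i}\pi_j$ elsewhere.

Thus, $\pi$ is positive and nonincreasing away from the target, while $y$ is positive and strictly increasing. The ratio $\tau_i\triangleq y_i/\pi_i$ therefore increases away from the target. It equals $\Lambda$ at every leaf, so $0<\tau_i\le\Lambda$.

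The Cauchy–Schwarz inequality gives $o_i^2\le\pi_i\sum_{p(j)=i}v_j^2/\pi_j$. Substituting $1/a_i=(y_i-y_{p(i)})/\pi_i$ and summing by parts yields

$$\begin{aligned}x^\top Hx&=\sum_iy_i\Big(\frac{v_i^2}{\pi_i}-\sum_{p(j)=i}\frac{v_j^2}{\pi_j}\Big)\le\sum_i\tau_i(v_i^2-o_i^2)\\&\le\Lambda\|Hx\|^2+2\sum_i\tau_i(Hx)_io_i.\end{aligned}$$

This is (10) for the matrix $X$ defined by

$$(Xx)_i\triangleq\frac1\Lambda\Big(x_i+2\tau_i\sum_{p(j)=i}a_j(x_i-x_j)\Big).\tag{20}$$

For a nonincreasing profile, $\operatorname{mar}(X)\ge1/\Lambda$. Proposition 1 then proves (a).

For (b), scale $\nu$ so that the smallest leaf value of $y$ is one. Set $\beta_i=y_i$ at the leaves and $\beta_i=\max_jy_j$ elsewhere. This profile is nonincreasing. At a leaf, $(Hy)_i=y_i/\Lambda$. At every other agent, $(Hy)_i=0$ and $0<y_i<\beta_i$. Hence, $y$ is a mode with level $1/\Lambda$, and Proposition 2 applies.

If the row sums of $\Gamma_{\mathcal L}$ are equal, then $\nu$ is constant on the leaves and the construction gives $\beta=\mathbf 1$. This proves (c). ∎

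The second main result applies to general graphs. Let $\operatorname{hop}(i)$ be the number of edges from agent $i$ to the nearest pinned agent, and let $\overline a\triangleq\max_iH_{ii}$.

**Theorem 2.** The following statements hold on every connected graph with at least one pinned agent.

(a) Every profile satisfies $k_3^*\le c/\underline\lambda_H$, with equality if and only if $\beta$ is an eigenvector of $H$. For $\beta=\mathbf 1$, equality holds if and only if all agents are pinned.

(b) Every profile satisfies $k_3^*\ge c\max\{\Gamma_{jj}:\beta_j=1\}$.

(c) If all edge weights are at least one, $\theta>3\overline a+1$, and $\beta_i=\theta^{\operatorname{hop}(i)}$, then

$$k_3^*\le c\Big(1-\frac{3\overline a}{\theta-1}\Big)^{-1}.$$

Consequently, if exactly one agent is pinned and all edge weights are at least one, then

$$\inf_\beta k_3^*=c,\qquad\max_\beta k_3^*=c/\underline\lambda_H\ge cN.\tag{21}$$

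*Proof.* (a) The matrix $\underline\lambda_HI$ is a multiplier with margin $\underline\lambda_H$. If $\beta$ is an eigenvector, then it is a mode with $S=\mathcal V$ and level $\underline\lambda_H$, and (19) gives equality.

Otherwise, let $y$ be the positive eigenvector of $H$, and choose $i,j$ with $y_i/\beta_i<y_j/\beta_j$. Define $X_1$ so that $X_1x$ has $i$th entry $x_i/\beta_i-x_j/\beta_j$ and all other entries zero. For a sufficiently small $\tau>0$, the form $Q_1(x)\triangleq x^\top H(X_1+\tau I)x$ is negative at $y$.

The form $Q_0(x)\triangleq\|Hx\|^2-\underline\lambda_Hx^\top Hx$ is nonnegative and vanishes only on multiples of $y$. It is therefore bounded away from zero on the compact set $\{\|x\|=1,\ Q_1(x)\ge0\}$. It follows that $Q_0\ge\epsilon Q_1$ everywhere for some $\epsilon>0$. Hence, $\underline\lambda_HI+\epsilon(X_1+\tau I)$ is a multiplier with margin $\underline\lambda_H+\epsilon\tau$, and the inequality is strict. The last claim of (a) follows from $(H\mathbf 1)_i=b_i$.

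(b) Let $j$ attain the maximum, and set $y_i\triangleq\Gamma_{ij}/\Gamma_{jj}\in(0,1]$. If $\beta_i>1$, then $y_i<\beta_i$. If $\beta_i=1$ and $i\ne j$, positive definiteness gives $\Gamma_{ij}^2<\Gamma_{ii}\Gamma_{jj}\le\Gamma_{jj}^2$, so again $y_i<\beta_i$. Thus, $y$ is a mode with $S=\{j\}$ and level $1/\Gamma_{jj}$.

(c) Group the agents by hop distance, so that $H$ is block tridiagonal with blocks $H_{m,m'}$. Let $\alpha_i\in[1,\overline a]$ be $b_i$ plus the total weight from agent $i$ to the preceding group. Set $D_m=H_{m,m}$ for the last group, and recursively define

$$\Phi_m\triangleq-D_m^{-1}H_{m,m-1},\qquad D_{m-1}\triangleq H_{m-1,m-1}+H_{m-1,m}\Phi_m.$$

Each $D_m$ is symmetric, has row sums $\alpha_i$, and satisfies $D_m\le H_{m,m}$ entrywise. These properties are immediate for the last group. If they hold for some $m\ge1$, then $D_m$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $D_m^{-1}\ge0$. It follows that $\Phi_m\ge0$ and $\Phi_m\mathbf 1=\mathbf 1$, which gives the properties for $m-1$.

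Let $D\triangleq\operatorname{diag}(D_m)$, and let $\Phi$ have $\Phi_m$ in block $(m,m-1)$ and zeros elsewhere. The recursion states that $H=(I-\Phi)^\top D(I-\Phi)$. Since $\Phi$ is nilpotent, the matrix

$$X\triangleq\Big(I-\sum_{k\ge1}\Phi^k\Big)D(I-\Phi)$$

is well defined. With $v\triangleq D(I-\Phi)x$, it satisfies $(I-\Phi)Xx=(I-2\Phi)v$, while $Hx=(I-\Phi)^\top v$. Therefore,

$$x^\top HXx=\|v\|^2-2v^\top\Phi v=\|Hx\|^2-\|\Phi^\top v\|^2,$$

which proves (10).

The matrix $D(I-\Phi)$ is the sum of $D$ and the block subdiagonal part of $H$. Its margin is at least $\min_i(\alpha_i-\alpha_i/\theta)\ge1-\overline a/\theta$, and its $\beta$-norm is at most $2\overline a$. Since $\|\Phi\|_\beta\le1/\theta$,

$$\operatorname{mar}(X)\ge1-\frac{\overline a}\theta-\frac{2\overline a}{\theta-1}\ge1-\frac{3\overline a}{\theta-1}.$$

Applying (19) proves (c).

If exactly one agent is pinned, then $\mathbf 1^\top H\mathbf 1=1$. The Rayleigh quotient gives $\underline\lambda_H\le1/N$, and the Cauchy–Schwarz inequality gives $\Gamma_{jj}\ge1$. Combining (a), (b), and (c) with $\theta\to\infty$ yields (21). ∎

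The profile in Theorem 2(c) pays for size-independent damping with signum gains that are exponential in the depth of the network. Theorem 1(a) and Theorem 2(a) apply to a common signum gain.

**Remark 1.** For a common signum gain, the improvement on paths depends on the discontinuity. Replace $k_4\operatorname{sgn}$ by a $C^1$ function that vanishes at zero with slope $\kappa\ge0$, and take the plant of Proposition 2 with $S=\mathcal V$. The characteristic polynomial of the linearization has the factor

$$p^3+(k_3\underline\lambda_H-\ell)p^2+\underline\lambda_H(k_P+\kappa)p+\underline\lambda_H(k_I+k_1\kappa).$$

By the Routh–Hurwitz criterion, stability requires

$$k_3\underline\lambda_H\ge\ell+\frac{k_I+k_1\kappa}{k_P+\kappa}\ge\ell+\min\Big\{k_1,\frac{1+k_1k_2}{k_1+k_2}\Big\}.$$

Thus, a gain of order $1/\underline\lambda_H$ is needed however steep the approximation is.

**Remark 2.** The gain conditions printed in the arXiv version of [1] can be met with $k_3$ fixed and $k_1$ arbitrarily large. Theorem 1(b) shows that $k_3$ must also grow with $k_1$, even for double integrators on a path. No stability result from [1] is used above.

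## VI. Examples

The following examples are evaluated analytically. All use unit weights and the original controller, $\beta=\mathbf 1$.

*Path.* For $N$ agents pinned at one end, $\Lambda=\Gamma_{NN}=N$. Theorem 1 gives

$$k_3^*=cN,\qquad\text{whereas}\qquad\frac c{\underline\lambda_H}=\frac c{4\sin^2\frac\pi{4N+2}}\sim\frac{4cN^2}{\pi^2}.$$

Here $\tau_i=i$ in (20), so $\|X\|_\beta<4$. With $k_3=2cN$ and fixed $\chi_1,\chi_2,\overline C$, condition (11) is met by $k_4=O(N)$. Hence, local tracking at a rate independent of $N$ is obtained with all gains of order at most $N$. The constants $\varepsilon$ and $\Omega$ in (4) may depend on $N$.

*Added links.* Join the last $m+1$ agents of the path into a clique, where $1\le m<N$. Let $\mu\triangleq1/(m(N-m)+1)$, and set $y_i=im\mu$ for $i\le N-m$ and $y_i=1$ otherwise. Then $y$ is a mode with level $\mu$, with $S$ consisting of the last $m$ agents. Therefore,

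$$k_3^*\ge c\,(m(N-m)+1).$$

The case $m=2$ adds a single link. If $N\ge4$ and $cN<k_3<c(2N-3)$, then agents with dynamics $\ddot q_i=\ell\dot q_i+u_i$ track a stationary target on the path, but are unstable for every $k_4$ once the link is added. Taking $m=\lfloor N/2\rfloor$ restores the order $N^2$, although adding links never decreases $\underline\lambda_H$.

*Multi-lane formation.* Let $H=H_1\otimes I+I\otimes L'$. Here $H_1$ is the interaction matrix of a path of $m$ agents pinned at one end, and $L'$ is the Laplacian of a graph with algebraic connectivity at least $2/m$. The path multiplier $X$ in (20) satisfies

$$m\,x^\top Xx=\|x\|^2+\sum_{i<m}i\big((x_i-x_{i+1})^2+x_i^2-x_{i+1}^2\big)\le2\|x\|^2+m\,x^\top H_1x.$$

Each eigenvalue $\lambda'$ of $L'$ is either zero or at least $2/m$, so

$$\|(H_1+\lambda'I)x\|^2-x^\top(H_1+\lambda'I)Xx\ge\lambda'\big(2x^\top H_1x+\lambda'\|x\|^2-x^\top Xx\big)\ge0.$$

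Thus, $X\otimes I$ is a multiplier with margin $1/m$. The vector equal to $i/m$ on the $i$th row of agents is a mode with level $1/m$. Hence, $k_3^*=cm$ exactly.

*Network simulated in [1].* Consider the cycle of eight agents with alternate agents pinned. Listing the pinned agents first, let

$$H=\begin{bmatrix}3I&-E\\-E^\top&2I\end{bmatrix},\qquad X=\begin{bmatrix}3I&-1.175E\\0&0.65I\end{bmatrix},$$

where the 0–1 matrix $E$ has two ones in each row and column. Then $\operatorname{mar}(X)=0.65$. A singular value decomposition of $E$ reduces (10) to

$$(\varsigma x_1)^2-2.825\,\varsigma x_1x_2+(2.7-0.175\varsigma^2)x_2^2\ge0,\qquad0\le\varsigma\le2,$$

which holds because $2.825^2<8$. The vector equal to $2/3$ at pinned agents and $1$ elsewhere is a mode with level $2/3$. Therefore, $1.5c\le k_3^*\le1.54c$, compared with $c/\underline\lambda_H\approx2.28c$.

For double integrators with a stationary target and the gains $k_1=10$ and $k_3=25$ of [1], the supremum of the achievable rates lies between $2.08$ and $2.23$. The spectral multiplier $\underline\lambda_HI$ certifies only about $0.32$.

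## VII. Conclusion

The damping required for local exponential tracking by the 1-hop RISE controller depends on the signum amplitudes as well as on the interaction matrix. The spectral value is attained by only one profile of amplitudes. On trees with one pinned agent and nonincreasing amplitudes, the worst case is determined by the Kron reduction onto the leaves, which lowers the requirement on a path from quadratic to linear in $N$. For a common signum gain on a general graph, including a general tree, the critical gain is bounded by (19), but its exact value remains open. The effects of noise and delay on these thresholds are not addressed.
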